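# A NEARLY OPTIMAL VARIABLE-METRIC EXTRAGRADIENT METHOD FOR BILINEARLY COUPLED SADDLE-POINT PROBLEMS WITH UNKNOWN DIAGONAL SCALING

Claude

*Autonomous unpublished manuscript*

Unconstrained smooth strongly convex–concave problems with bilinear coupling are studied. An unknown diagonal metric with entries in a known interval $[1,W]$ is assumed to reduce the condition number to $\kappa$. A randomized variable-metric extragradient method finds the saddle point with $\kappa\sqrt{\min(W,\kappa)}\leqslant\kappa^{3/2}$ gradient evaluations, up to logarithmic factors. In high dimension this order is unimprovable for all first-order methods, including randomized ones.

**Keywords:** saddle-point problems, extragradient methods, variable metric, diagonal preconditioning, oracle complexity.

## 1. Introduction

The speed of the extragradient method [1] depends on the units in which the variables are measured. Budak and Nichiporchuk [2] allowed its metric to change from step to step, with the aim of faster convergence at little extra cost. They proved convergence for nonincreasing sequences of matrices, but gave neither formulas for the matrices nor an estimate of the gain.

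The cheapest metrics are diagonal. Suppose that some diagonal metric with entries in $[1,W]$ makes the condition number equal to $\kappa$. If it is known, the extragradient method needs about $\kappa$ steps per digit of accuracy, which is optimal [3]. The Euclidean metric guarantees only $\kappa W$ steps, and scaling by the diagonal of the Hessian guarantees $\kappa^2$. How close to $\kappa$ can a method come when it must discover the metric from gradients?

Diagonal metrics for saddle-point problems have been built from the entries of the coupling matrix [4] and from past iterates [5], without a comparison with the best attainable condition number. The quasi-Newton extragradient method of [6] provably improves on a constant metric, but only after a number of steps that grows with the dimension $n$.

More is known for minimization. The method of [7] matches gradient descent in the best diagonal metric up to a factor $\sqrt{2n}$, and that of [8] matches it asymptotically; see also [9]. For positive definite linear systems, a nearly optimal diagonal scaling is computed in [10], where the bound $\kappa^2$ for scaling by the diagonal is also proved.

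In this article the question is answered for unconstrained strongly convex–concave problems with bilinear coupling. In high dimension, and up to logarithmic factors, the number of gradient evaluations that is necessary and sufficient for relative accuracy $\varepsilon$ is

$$\kappa\sqrt{\min(W,\kappa)}\,\ln(1/\varepsilon).$$

For badly scaled problems the exponent of $\kappa$ is therefore $3/2$. A variable metric improves polynomially on both constant metrics mentioned above, but no rule for choosing it reaches the rate of the best one. The underlying convergence estimate (Theorem 1) does not require strong convexity.

The upper bound uses randomization, exact arithmetic and the bilinearity of the coupling, and its logarithmic factors have not been optimized. For general coupling, and for deterministic methods, only the lower bound is claimed.

Several tools are borrowed. The outer iteration combines dual extrapolation [11] with the acceleration scheme of [12]. The logarithmic regularizer comes from parameter-free online learning [13]. Diagonals of matrices and of their powers are estimated by random probing, as in [10, 14]. The lower bound uses chains that are insensitive to small coordinates [15] and conditioning of random matrices on adaptive queries [16].

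## 2. Variable-Metric Extragradient Method for Bilinearly Coupled Problems

Let

$$f(x,y)=\varphi(x)+\langle Bx,y\rangle-\psi(y),\qquad z=(x,y)\in\mathbb R^n, \tag{1}$$

and put $h(z)=\varphi(x)+\psi(y)$, $Kz=(B^Ty,-Bx)$. The matrix $K$ is skew-symmetric, and a saddle point $z_*$ solves $h'(z)+Kz=0$. Write $\|z\|_G^2=\langle Gz,z\rangle$. We assume that for some diagonal matrix $D$ and some $\mu\geqslant0$

$$I\preceq D\preceq WI,\qquad \|D^{-1/2}KD^{-1/2}\|\leqslant1,$$

$$\mu\|z-z'\|_D^2\leqslant\langle h'(z)-h'(z'),z-z'\rangle\leqslant\|z-z'\|_D^2\quad\forall z,z'. \tag{2}$$

The class of such problems with $\mu=1/\kappa$ is denoted by $\mathcal B(\kappa,W)$. A method knows $\kappa$ and $W$, but not $D$, $B$, $\varphi$ or $\psi$. A *query* returns $f$, $f'_x$, $f'_y$ at a chosen point. Queries at $(x,y)$, $(x,0)$, $(0,y)$, $(0,0)$ determine $Kz$ and $h'(z)$ separately. The letter $C$ denotes sufficiently large absolute constants.

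Set

$$\ell=\ln(2nW),\qquad \delta=\frac1{n^2W},\qquad M=\frac12\Big(I+\frac{K^TK}{W}\Big).$$

Since $K^TK\preceq WK^TD^{-1}K\preceq WD$, we have $\frac12I\preceq M\preceq D$. Products with $M$ are available, and the metric will be made to dominate $M$ at the points visited.

For weights $\lambda_i>0$ and the cube $Q=[-1,1]^n$ define

$$\omega(t)=\int_0^{|t|}\ln(1+s/\delta)\,ds,\qquad \Omega_\lambda(z)=\tfrac12\|z\|^2+\sum_i\lambda_i\omega(z_i),$$

$$\Psi_\lambda(\theta)=\min_{z\in Q}\{\langle\theta,z\rangle+\Omega_\lambda(z)\}.$$

Note that $\max(0,|t|-\delta)\leqslant\omega(t)\leqslant|t|\ln(1+|t|/\delta)$. The minimizer $z_\lambda(\theta)$ is found coordinate by coordinate, and the moduli of its coordinates do not increase when $\lambda$ increases. The variable metric is

$$G_\lambda(u,w)=\operatorname{diag}\frac{\lambda_i}{\max(|u_i|,|w_i|)+\delta}.$$

Because $\omega''(t)=1/(|t|+\delta)$, for $u=z_\lambda(\theta)$ and every $w\in Q$ we have

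$$\langle\theta,w\rangle+\Omega_\lambda(w)\geqslant\Psi_\lambda(\theta)+\tfrac12\|w-u\|^2+\tfrac12\|w-u\|^2_{G_\lambda(u,w)}. \tag{3}$$

The following procedure $\mathcal A(\theta,g)$ makes a step against the vector $g$ and adjusts the weights, which are retained between calls. Let $p$ be the smallest even integer with $2^p\geqslant n$. Round $j=0,1,\dots$ proceeds as follows.

1. Compute $u^j=z_\lambda(\theta)$, $w^j=z_\lambda(\theta+g)$ and $\gamma_j=\langle g,u^j-w^j\rangle$. Put $r_i=\max(|u^j_i|,|w^j_i|)+\delta$, $G=G_\lambda(u^j,w^j)$ and $A=G^{-1/2}MG^{-1/2}$.
2. Draw $N_0$ standard Gaussian vectors $\xi$, and let $d_i$ be $4/3$ times the sample mean of $(A^{p/2}\xi)_i^2$. Put $\rho_j=(\sum_id_i)^{1/p}$. If $\rho_j\leqslant1$, set $J=j$ and stop.
3. Group the indices with $d_i\geqslant\rho_j^p/(2n)$ according to the dyadic interval $[\tau,2\tau)$ containing $d_i/(\lambda_ir_i)$. Let $S$ be the group with the largest sum of $d_i$. Double $\lambda_i$ for $i\in S$.

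The output is

$$\bar z=w^J+(w^j-u^j)/\rho_j,$$

where $j<J$ maximizes $\gamma_j/\rho_j$. If $J=0$, the output is $w^0$.

By the tail bound for the $\chi^2$ distribution, the inequalities

$$(A^p)_{ii}\leqslant d_i\leqslant2(A^p)_{ii},\qquad i=1,\dots,n, \tag{4}$$

fail in a given round with conditional probability at most $2ne^{-N_0/C}$.

Now fix the number of iterations $T$ and put

$$\alpha_k=\frac{k}{100(W+T\sqrt W)},\qquad t_k=\alpha_1+\dots+\alpha_k.$$

Starting from $\theta_0=\hat z_0=0$ and $\lambda_i=\delta$, compute for $k=1,\dots,T$

$$u_k=\mathcal A(\theta_{k-1},0),\qquad \tilde z_k=(t_{k-1}\hat z_{k-1}+\alpha_ku_k)/t_k, \tag{5}$$

$$\bar z_k=\mathcal A(\theta_{k-1},g_k),\qquad g_k=\alpha_k\big(h'(\tilde z_k)+Ku_k\big), \tag{6}$$

$$\theta_k=\theta_{k-1}+\alpha_k\big(h'(\tilde z_k)+K\bar z_k\big),\qquad \hat z_k=(t_{k-1}\hat z_{k-1}+\alpha_k\bar z_k)/t_k. \tag{7}$$

Here (6) is the predictor step and (7) is the main step. The next lemma shows that a single quantity controls both the length of a step and the growth of the weights.

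**Lemma 1.** *Consider a call $\bar z=\mathcal A(\theta,g)$ in which (4) holds in every round and the weights change from $\lambda\in[\delta,16nW]^n$ to $\lambda'$. Put*

$$u=z_\lambda(\theta),\qquad w=z_{\lambda'}(\theta+g),\qquad \sigma=\Psi_{\lambda'}(\theta+g)-\Psi_\lambda(\theta)-\langle g,\bar z\rangle.$$

*Then:*

1. *$J\leqslant C\ell^3$, $\lambda'\in[\delta,16nW]^n$ and $G_{\lambda'}(w,w)\succeq M$;*
2. *$\|\bar z-w\|^2\leqslant2\sigma$, and if $G_\lambda(u,u)\succeq M$, then $\|\bar z-u\|_M^2\leqslant6\sigma$;*
3. *$\|\lambda'\|^2_{D^{-1}}-\|\lambda\|^2_{D^{-1}}\leqslant C\ell^4\sigma+C\ell\delta\sum_i(\lambda'_i-\lambda_i)$.*

**Proof.** In every round, (4) gives $\|A\|^p\leqslant\operatorname{tr}A^p\leqslant\rho_j^p\leqslant2\operatorname{tr}A^p$. In formulas concerning a single round, $\lambda_i$ denotes the weight at its start.

Let $j<J$ and $\rho=\rho_j>1$. An index admitted in step 3 satisfies

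$$\frac{\rho^p}{2n}\leqslant2(A^p)_{ii}\leqslant2\rho^{p-1}A_{ii}\leqslant\frac{4\rho^{p-1}W}{\lambda_i}.$$

Hence only weights $\lambda_i\leqslant8nW$ are doubled. Since $\delta\leqslant r_i\leqslant2$, there are at most $C\ell$ groups, so

$$\sum_{i\in S}d_i\geqslant\frac{\rho^p}{C\ell}. \tag{8}$$

In the next round $A$ becomes $E^{1/2}AE^{1/2}$, where $E\preceq I$ is diagonal and $E_{ii}\leqslant1/2$ on $S$. The Lieb–Thirring inequality [17, Sec. IX.2] states that $\operatorname{tr}(E^{1/2}AE^{1/2})^p\leqslant\operatorname{tr}(E^pA^p)$ for positive semidefinite $A,E$. By (8), $\operatorname{tr}A^p$ is therefore multiplied by at most $1-1/(C\ell)$. This trace starts below $n(2W/\delta)^p$, and the procedure stops once it is below $1/2$. Thus $J\leqslant C\ell^3$. In the last round $G\succeq M$, which completes part 1.

Let $P_j\geqslant0$ be the increase of $\Psi_\lambda(\theta)$ in round $j$. Put $P=\sum_{j<J}P_j$ and $\gamma=\max_{j<J}\gamma_j/\rho_j$, with $\gamma=0$ if $J=0$. Adding inequalities (3) for $\theta$ and for $\theta+g$ gives

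$$\gamma_j\geqslant\|w^j-u^j\|_G^2\geqslant\|w^j-u^j\|_M^2/\rho_j. \tag{9}$$

Consequently $\|\bar z-w\|_M^2\leqslant\gamma=\langle g,w-\bar z\rangle$. Applying (3) in the last round, we obtain

$$\sigma\geqslant P+\tfrac12\|w-u^J\|_M^2+\gamma. \tag{10}$$

In particular, $\|\bar z-w\|^2\leqslant2\sigma$.

Suppose that $G_\lambda(u,u)\succeq M$ for the initial weights. Since $|u_i^J|\leqslant|u_i|$, inequality (3) for these weights and the point $u^J$ gives $P\geqslant\frac12\|u^J-u\|_M^2$. Hence

$$\|\bar z-u\|_M^2\leqslant3\big(\gamma+\|w-u^J\|_M^2+2P\big)\leqslant6\sigma,$$

and part 2 is proved.

For part 3, return to a round $j<J$. From $M\preceq D$ we get $A^{1/2}GD^{-1}A^{1/2}\preceq I$. Together with Hölder's inequality this yields

$$\operatorname{tr}(GD^{-1}A^p)\leqslant\operatorname{tr}A^{p-1}\leqslant n^{1/p}\rho^{p-1}\leqslant2\rho^{p-1}.$$

On $S$ we have $\tau\lambda_ir_i\leqslant d_i\leqslant2\tau\lambda_ir_i$. Using (4) and (8),

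$$\sum_{S}\frac{\lambda_i^2}{D_{ii}}=\sum_S\frac{G_{ii}}{D_{ii}}\lambda_ir_i\leqslant\frac{4\rho^{p-1}}\tau\leqslant\frac{C\ell}{\rho}\sum_S\lambda_ir_i. \tag{11}$$

To bound the last sum, put $s_i=|u_i^j|+\delta$. Apply (3) at the point $u^{j+1}$, and use $t^2/(2s)\geqslant|t|/2-s/8$ and $\omega(t)\geqslant(|t|-\delta)/2$:

$$P_j\geqslant\sum_S\lambda_i\Big(\frac{(u_i^{j+1}-u_i^j)^2}{2s_i}+\omega(u_i^{j+1})\Big)\geqslant\sum_S\lambda_i\Big(\frac38s_i-\delta\Big).$$

Moreover, $r_i\leqslant s_i+|w_i^j-u_i^j|$ implies $r_i\leqslant2s_i+(w_i^j-u_i^j)^2/r_i$. By (9),

$$\sum_S\lambda_ir_i\leqslant6P_j+6\delta\sum_S\lambda_i+\gamma_j.$$

The round increases $\|\lambda\|_{D^{-1}}^2$ by three times the left-hand side of (11). Summing over at most $C\ell^3$ rounds and using (10) proves part 3. Q.E.D.

**Theorem 1.** *Assume that:*

1. *the function (1) satisfies (2) with $\mu=0$;*
2. *$N_0=\lceil C\ln(2nWT/\beta)\rceil$, where $0<\beta<1$.*

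*Then, with probability at least $1-\beta$, the method (5)–(7) makes at most $C\ell^4N_0T$ queries, and its output $\hat z_T=(\hat x,\hat y)$ satisfies*

$$f(\hat x,y)-f(x,\hat y)\leqslant C\ell^6\Big(\frac{\sqrt W}{T}+\frac W{T^2}\Big)\qquad\text{whenever }\|(x,y)\|_D\leqslant1. \tag{12}$$

**Proof.** With probability at least $1-\beta$, inequalities (4) hold in the first $C\ell^3T$ rounds. By Lemma 1 these are all the rounds. Each costs at most $C\ell N_0$ queries.

Let $\sigma'_k$ and $\sigma_k$ be the values of $\sigma$ in the calls (5) and (6). Let $\Psi_k$ be $\Psi_\lambda(\theta_k)$ with the weights at the end of iteration $k$, so that $\Psi_0=0$.

After (5) we have $u_k=z_\lambda(\theta_{k-1})$ and $G_\lambda(u_k,u_k)\succeq M$. Part 2 of Lemma 1 therefore gives $\|\bar z_k-u_k\|_M^2\leqslant6\sigma_k$. Put $e_k=\alpha_kK(\bar z_k-u_k)$. By the definitions of $M$ and $\alpha_k$,

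$$\|e_k\|^2\leqslant12\cdot10^{-4}\sigma_k,\qquad \frac{W\alpha_k^2}{2t_k}\|\bar z_k-u_k\|^2\leqslant0.12\,\sigma_k. \tag{13}$$

Since $\theta_k=\theta_{k-1}+g_k+e_k$, inequality (3) gives

$$\Psi_k\geqslant\Psi_\lambda(\theta_{k-1}+g_k)+\langle e_k,w\rangle-\tfrac12\|e_k\|^2,\qquad w=z_\lambda(\theta_{k-1}+g_k).$$

Combining this with $\|w-\bar z_k\|^2\leqslant2\sigma_k$ and (13), we obtain

$$\Psi_k-\Psi_{k-1}\geqslant\langle\theta_k-\theta_{k-1},\bar z_k\rangle+\sigma_k'+0.9\,\sigma_k. \tag{14}$$

Let $v=(x,y)$ with $\|v\|_D\leqslant1$, so that $v\in Q$. The function $h$ is convex, its gradient is $W$-Lipschitz, and $\hat z_k-\tilde z_k=\alpha_k(\bar z_k-u_k)/t_k$. Expanding $h$ at $\tilde z_k$ and using (13),

$$t_kh(\hat z_k)-t_{k-1}h(\hat z_{k-1})-\alpha_kh(v)\leqslant\alpha_k\langle h'(\tilde z_k),\bar z_k-v\rangle+0.12\,\sigma_k.$$

Add the identity $\alpha_k\langle Kv,\bar z_k\rangle=\alpha_k\langle K\bar z_k,\bar z_k-v\rangle$, sum over $k$, and apply (14). With $\Sigma=\sum_k(\sigma_k+\sigma_k')$ this gives

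$$t_T\big(h(\hat z_T)-h(v)+\langle Kv,\hat z_T\rangle\big)\leqslant\Psi_T-\langle\theta_T,v\rangle-\tfrac12\Sigma\leqslant\Omega_\lambda(v)-\tfrac12\Sigma.$$

The expression in parentheses equals $f(\hat x,y)-f(x,\hat y)$.

By part 3 of Lemma 1 and the choice of $\delta$, the final weights satisfy $\|\lambda\|^2_{D^{-1}}\leqslant C\ell^4(1+\Sigma)$. The Cauchy–Bunyakovskii inequality now yields

$$\Omega_\lambda(v)-\tfrac12\Sigma\leqslant\tfrac12+C\ell^3\sqrt{1+\Sigma}-\tfrac12\Sigma\leqslant C\ell^6.$$

Division by $t_T$ proves (12). Q.E.D.

**Theorem 2.** *Assume that:*

1. *the problem belongs to $\mathcal B(\kappa,W)$;*
2. *$0<\varepsilon\leqslant1/2$ and $\mathcal L=\ln\big(2nW\kappa\ln(e/\varepsilon)\big)$.*

*Then the method (5)–(7), with a preliminary scaling and restarts, finds with probability at least $0.9$ a point $\hat z$ such that $\|\hat z-z_*\|\leqslant\varepsilon\|z_*\|$. The number of queries is at most*

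$$C\mathcal L^{12}\,\kappa\sqrt{\min(W,\kappa)}\,\ln(1/\varepsilon).$$

**Proof.** If $W>4\kappa$, we first reduce $W$ to $4\kappa$. Let $G\succeq D/(2\kappa)$ be diagonal; initially $G=WI$. For a standard Gaussian vector $\xi$ put

$$\phi_i(\xi)=\tfrac12\big(h'_i(G^{-1/2}\xi)-h'_i(-G^{-1/2}\xi)\big),\qquad Y_i=\sqrt{G_{ii}}\,\xi_i\phi_i(\xi).$$

Let $H(\xi)$ be the mean of the Hessians of $h$ at $\pm G^{-1/2}\xi$; it exists almost everywhere. Integration by parts gives

$$\eta_i:=\mathbb EY_i=\mathbb EH_{ii}\in[D_{ii}/\kappa,D_{ii}].$$

Since $H\preceq2\kappa G$, we also have $\|\phi_i'\|^2=(HG^{-1}H)_{ii}\leqslant2\kappa H_{ii}$.

A second integration by parts gives $\mathbb E\xi_i^2\phi_i^2=\mathbb E\phi_i^2+2\mathbb E\xi_i\phi_i\partial_i\phi_i$, whence $\mathbb E\xi_i^2\phi_i^2\leqslant2\mathbb E\phi_i^2+4\mathbb E\|\phi_i'\|^2$. As $\phi_i$ is odd, the Gaussian Poincaré inequality gives $\mathbb E\phi_i^2\leqslant\mathbb E\|\phi_i'\|^2$. Thus

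$$\mathbb EY_i^2\leqslant12\kappa G_{ii}\eta_i.$$

Let $\hat Y_i$ be the median of $C\mathcal L$ independent means of $C\kappa$ samples each. By the Chebyshev and Hoeffding inequalities, $|\hat Y_i-\eta_i|\leqslant(G_{ii}+\eta_i)/16$ for all $i$, except with probability $1/(C\mathcal L)$. The new entries $G^+_{ii}=\hat Y_i+G_{ii}/8$ then satisfy

$$\frac{D_{ii}}{2\kappa}\leqslant G_{ii}^+\leqslant\frac{17}{16}D_{ii}+\frac3{16}G_{ii}.$$

After $C\ln(2W)$ repetitions, costing $C\kappa\mathcal L^2$ queries, we have $D/(2\kappa)\preceq G\preceq2D$ with probability at least $0.95$. In the variables $(G/2)^{1/2}z$, conditions (2) hold with $4\kappa$ in place of $W$. We may therefore apply Theorem 1 with $W'=\min(W,4\kappa)$.

At $(x,y)=z_*$ the left-hand side of (12) is at least $\|\hat z_T-z_*\|_D^2/(2\kappa)$. Suppose that $\|z-z_*\|_D\leqslant R$. Applying Theorem 1 to $R^{-2}f(z+R\,\cdot)$ with $T=\lceil C\mathcal L^6\kappa\sqrt{W'}\rceil$ gives a point within $D$-distance $R/2$ of $z_*$.

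Start from $z=0$ and $R=\kappa\|h'(0)\|$, computed in the original variables. By (2), $\|z_*\|_D\leqslant R\leqslant2\kappa W\|z_*\|$. Hence $k=\lceil\log_2(2\kappa W/\varepsilon)\rceil$ runs with $\beta=1/(20k)$ suffice. Each costs at most $C\mathcal L^5T$ queries, and a run exceeding this count is aborted. Q.E.D.

## 3. Lower Bound for Arbitrary First-Order Methods

We construct a random convex function $h$ and a random skew-symmetric matrix $K$, and then take

$$f(x,y)=h(x)+\langle x,Ky\rangle-h(y). \tag{15}$$

Its saddle point is $(\zeta,\zeta)$, where $h'(\zeta)+K\zeta=0$. The auxiliary notation of Section 2 is no longer in force.

Fix an integer $m\geqslant2$, a number $w\in[1,m]$ and $0<\varepsilon\leqslant10^{-3}$. Put

$$\sigma=\frac{w^2}{m^2},\qquad q=1-\frac1{mw},\qquad \nu=\frac1{m^2q},\qquad S=\lceil Cmw\ln(m/\varepsilon)\rceil,$$

$$e_0=e_m=1,\qquad e_j=1/m\quad(0<j<m).$$

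Two further parameters, $P$ and an integer $d$, are taken successively as sufficiently large fixed powers of $\lceil m/\varepsilon\rceil$. The symbol $O^*$ hides factors polynomial in $m/\varepsilon$ that do not depend on $P$ or $d$.

The coordinates are divided into $S$ *stages*, and the stage index $s$ is usually omitted. Each coordinate is *light* ($D_{ii}=1$) or *heavy* ($D_{ii}=w^2$), and $z_{\rm h}$ denotes the heavy part of $z$. The solution decays by the factor $q$ per stage. A method that does not know $D$ will spend order $m$ queries on each stage. All random data below are independent, and each stage has two parts.

The first part consists of vectors $z_j^+,z_j^-\in\mathbb R^{d^2}$, $j=0,\dots,m$, each split into $d$ blocks of length $d$. Its random data are:

- a uniformly distributed orthogonal $d^2\times d^2$ matrix $O_0$;
- block-diagonal matrices $O_1,\dots,O_m$ with independent uniformly distributed orthogonal blocks;
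- a block-diagonal matrix $E$ with independent equiprobable blocks $\pm I$.

In blocks where $E=I$, the vectors $z_j^+$ are light and the vectors $z_j^-$ are heavy. In the other blocks the roles are reversed.

Define unit vectors $u_0^{(s)}=O_0^{(s)}E^{(s-1)}u_0^{(s-1)}$ and $u_j=O_ju_{j-1}$; for $s=1$, the matrix $O_0$ is applied to a fixed unit vector. Put

$$p_j=\frac{z_j^++z_j^-}{\sqrt2},\quad r_j=\frac{z_j^+-z_j^-}{\sqrt2},\quad a_j(z)=\frac{\langle u_j,p_j\rangle}{\sqrt{e_j}},\quad b_j(z)=\frac{\langle Eu_j,r_j\rangle}{\sqrt{e_j}}.$$

The second part has $2md$ coordinates with random signs $\varsigma_i$. They are partitioned uniformly at random into a light set $I_0$ of size $md$ and heavy sets $I_1,\dots,I_m$ of size $d$. With $R_j=I_0\cup I_{j+1}\cup\dots\cup I_m$ and $z[I]=(md)^{-1/2}\sum_{i\in I}\varsigma_iz_i$, put

$$c_0(z)=z[R_0],\qquad c_j(z)=z[R_j]-(2m-j)\,z[I_j]\quad(1\leqslant j\leqslant m).$$

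We call $a_j,b_j,c_j$ the *basic functionals* and identify them with vectors. They are mutually orthogonal. Indeed, after removal of the signs, $c_j$ with $j\geqslant1$ is supported on $R_{j-1}$ and has zero sum, while the preceding ones are constant there.

For a basic functional $l$ let $e(l)=\|l\|^{-2}$. Then $e(a_j)=e(b_j)=e_j$, $e(c_0)=1/2$, and

$$e(c_j)=\frac m{(2m-j)(2m-j+1)}\in\Big[\frac1{4m},\frac1m\Big]\quad(j\geqslant1),\qquad\sum_{j=0}^me(c_j)=1.$$

If $z_\perp$ is the component of $z$ orthogonal to all basic functionals, then $\|z\|^2=\|z_\perp\|^2+\sum_le(l)l(z)^2$.

Let $\mathbf 1_s$ be the vector in the span of the functionals of stage $s$ on which they all equal one. It is supported on light coordinates: its first part has $r_j=Ep_j$, and its second part is the normalized signed indicator of $I_0$. Also $\|\mathbf 1_s\|^2\leqslant7$.

We have $c_j-c_{j-1}=(2m-j+1)(z[I_{j-1}]-z[I_j])$, with the first term omitted for $j=1$. Hence, within one stage,

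$$\sum_{j=1}^m(c_j-c_{j-1})^2\leqslant16m\|z_{\rm h}\|^2,\quad c_j^2\leqslant4\|z\|^2+32m^2\|z_{\rm h}\|^2,\quad (a_m-b_m)^2\leqslant2\|z_{\rm h}\|^2. \tag{16}$$

Define $K$ by $\langle z,Kz'\rangle=\beta(z,z')-\beta(z',z)$, where

$$\beta(z,z')=\frac wm\sum_{s=1}^S\sum_{j=1}^m\frac{\langle O_jp_{j-1},p_j'\rangle-\langle O_jr_{j-1},r_j'\rangle}{\sqrt{e_{j-1}e_j}}+\frac wm\sum_{s=2}^S\big\langle O_0^{(s)}r_0^{(s-1)},p_0'^{(s)}\big\rangle. \tag{17}$$

The matrix $K$ does not depend on the matrices $E$, so it does not reveal which coordinates are light.

To define $h$, take $\delta\geqslant0$ and introduce the convex functions

$$\chi(t)=\tfrac12t^2-\tfrac12(|t|-P^2\delta)_+^2,\qquad L_{k,i}(t,t')=\tfrac12\Big(\sqrt{k(t-t')^2+P^{-2}t^2}-i\delta\Big)_+^2.$$

We call $L_{k,i}$ a *link* and write $L_k=L_{k,1}$. Each stage has auxiliary scalars $v_0,\dots,v_m$ and the function

$$V_s=\frac{\sigma m}2\sum_{j=1}^m(v_j-v_{j-1})^2+L_{w^2}(a_m,b_m)+L_\nu(b_m,0)$$

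$$+\sum_{j=0}^m\Big(\sigma e_j\chi(v_j)+L_{P^2,j+1}(c_j,v_j)+L_{\sigma e_j}(a_j,v_j)+L_{\sigma e_j}(b_j,b_m)\Big).$$

Finally, set

$$U(z,v,\delta)=\tfrac12\|z\|^2-\tfrac12\sum_le(l)\big(|l(z)|-P^2\delta\big)_+^2+\sum_sV_s-\frac wm a_0^{(1)}(z), \tag{18}$$

$$H(z,\delta)=\min_vU(z,v,\delta),\qquad h(z)=H(z,\delta(z)),\qquad\delta(z)=P^{-9}\sqrt{1+\|z\|^2}.$$

The first two terms of (18) together equal $\frac12\|z_\perp\|^2+\sum_le(l)\chi(l(z))$.

**Lemma 2.** *For every realization of the random data:*

1. *$\|D^{-1/2}KD^{-1/2}\|\leqslant4$;*
2. *$(Cm^2)^{-1}\|z-z'\|_D^2\leqslant\langle h'(z)-h'(z'),z-z'\rangle\leqslant C\|z-z'\|_D^2$ for all $z,z'$;*
3. *$\|\zeta-z^\circ\|\leqslant\varepsilon$, where $z^\circ_\perp=0$ and, in stage $s$, $a_j(z^\circ)=c_j(z^\circ)=q^{s-1}$, $b_j(z^\circ)=q^s$.*

**Proof.** The numerator in (17) equals $\langle O_jz_{j-1}^+,z_j'^-\rangle+\langle O_jz_{j-1}^-,z_j'^+\rangle$. It pairs light blocks only with heavy ones, and its coefficient is at most $w$. Thus $|\beta(z,z')|\leqslant2\|z\|_D\|z'\|_D$, which proves part 1.

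For part 2, first keep $\delta$ fixed. The stages separate, so consider one of them. Let $\mathcal E$ be the second derivative of $U$ in a direction $(\dot z,\dot v)$ at a point where it exists, and write $\dot l=l(\dot z)$.

A link contributes to $\mathcal E$ between zero and $k(\dot t-\dot t')^2+P^{-2}\dot t^2$. It contributes at least half of this amount when the square root in its definition is at least $2i\delta$. Otherwise, since $k\geqslant m^{-3}$ and $i\leqslant m+1$, both its arguments are smaller than $P^2\delta$ in modulus, and there $\chi''=1$. In the latter case we use $(\dot t-\dot t')^2\leqslant2\dot t^2+2\dot t'^2$. As $\sum_je_j\leqslant3$ and $e(c_j)\leqslant e_j$, in all cases

$$C\mathcal E\geqslant\|\dot z_\perp\|^2+m^{-2}\dot b_m^2+\sigma(\dot a_m-\dot b_m)^2+\sigma m\sum_j(\dot v_j-\dot v_{j-1})^2$$

$$+\sigma\sum_j\Big(e_j(\dot a_j-\dot v_j)^2+e(c_j)(\dot c_j-\dot v_j)^2+e_j(\dot b_j-\dot b_m)^2\Big).$$

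Since $(\dot v_i-\dot v_m)^2\leqslant m\sum_j(\dot v_j-\dot v_{j-1})^2$, it follows that

$$\|\dot z-\dot b_m\mathbf 1_s\|^2=\|\dot z_\perp\|^2+\sum_le(l)(\dot l-\dot b_m)^2\leqslant C\mathcal E/\sigma.$$

The vector $\mathbf 1_s$ is light, so

$$\|\dot z\|_D\leqslant\sqrt7\,|\dot b_m|+w\|\dot z-\dot b_m\mathbf 1_s\|\leqslant Cm\sqrt{\mathcal E}.$$

Hence $U-\|z\|_D^2/(Cm^2)$ is jointly convex in $(z,v)$, and $H-\|z\|_D^2/(Cm^2)$ is convex in $z$.

For directions with $\dot v_j=\dot c_j$, the terms containing $P^2$ vanish, and (16) gives $\mathcal E\leqslant C\|\dot z\|_D^2$. Using this trial increment of $v$, we get

$$H(z+\dot z,\delta)\leqslant H(z,\delta)+\langle H'_z(z,\delta),\dot z\rangle+C\|\dot z\|_D^2.$$

This proves part 2 for $H(\cdot,\delta)$.

Now let $\delta$ vary. The full gradient of $U$ is $O^*(P^4)$-Lipschitz. The same alternative for the links $L_{\sigma e_j}(a_j,v_j)$ shows that $U$ is strongly convex in $v$ with modulus $m^{-3}/2$. Therefore the minimizer $v$ is $O^*(P^4)$-Lipschitz in $(z,\delta)$, and the full gradient of $H$ is $O^*(P^8)$-Lipschitz. Since $H(0,\delta)=0$, we have $|H'_\delta|\leqslant O^*(P^8)\|z\|$. Furthermore,

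$$\|\delta'(z)\|\leqslant P^{-9},\qquad\|\delta''(z)\|\leqslant P^{-9}(1+\|z\|^2)^{-1/2}.$$

For $\|z-z'\|\leqslant1$, the difference $h'(z)-h'(z')$ thus deviates from $H_z'(z,\delta(z))-H_z'(z',\delta(z))$ by at most $O^*(P^{-1})\|z-z'\|$. For large $P$, part 2 follows for such pairs, and then for all pairs by subdividing segments.

For part 3, suppose that one argument of $\beta$ lies in the span of the basic functionals. Since $E$ commutes with $O_1,\dots,O_m$, the summands in (17) become $a_{j-1}(z)a_j(z')-b_{j-1}(z)b_j(z')$ and $b_0^{(s-1)}(z)a_0^{(s)}(z')$. The sums telescope at $z^\circ$:

$$Kz^\circ=\frac wm\Big(a_0^{(1)}-q^Sb_0^{(S)}+\sum_s\big(q^sb_m^{(s)}-q^{s-1}a_m^{(s)}\big)\Big).$$

At $z=z^\circ$ and $\delta=0$ the minimizer is $v_j=q^{s-1}$. Up to $O^*(P^{-2})$, the gradient of $V_s$ is then

$$w^2(q^{s-1}-q^s)(a_m-b_m)+\nu q^sb_m=\frac wm\big(q^{s-1}a_m-q^sb_m\big).$$

Consequently $\|h'(z^\circ)+Kz^\circ\|\leqslant q^S+O^*(P^{-1})$. By part 2, $\|\zeta-z^\circ\|$ is at most $Cm^2$ times this quantity, which is below $\varepsilon$ for our $S$ and $P$. Q.E.D.

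We now order the random data by *levels*. In stage $s$, level $(m+2)(s-1)+j+1$ consists of:

- $O_0$ and the signs $\varsigma_i$, if $j=0$;
- $O_j$ and $I_j$, if $1\leqslant j\leqslant m$;
- $E$, if $j=m+1$.

The functionals $a_j,c_j$ receive the level of $O_j$, and all the $b_j$ receive the level of $E$. Let $h_k$ be defined like $h$, but with every link and every subtracted term containing a functional of level greater than $k$ deleted from (18). For $k\geqslant1$, the function $h_k$ is determined by the data of levels at most $k$.

**Lemma 3.** *Let $\tau=P^{-11}\sqrt{1+\|z\|^2}$. If $|l(z)|\leqslant\tau$ for all basic functionals of level greater than $k$, then $h=h_{k+6}$ near $z$.*

**Proof.** Here $\delta=\delta(z)=P^2\tau$. Let $v$ be the minimizer of $U(z,\cdot,\delta)$. In a given stage put $M_j=\max_{i\geqslant j}|v_i|$.

Suppose that $M_j$ exceeds all $|a_i|,|c_i|$ with $i\geqslant j$, and that, say, $v_i=M_j$. In the equation $\partial U/\partial v_i=0$, the links contribute nonnegative terms and $\chi'(v_i)>0$. Hence $v_i$ has a larger neighbor, so $i=j\geqslant1$. In particular,

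$$M_0\leqslant\max_i\max(|a_i|,|c_i|)\leqslant2\sqrt m\,P^{11}\tau.$$

If the level of $c_j$ exceeds $k$ and $M_j>\tau$, the same equation gives $P^2(M_j-\tau)-P(j+1)\delta\leqslant mM_{j-1}$. Thus, for all $j\geqslant1$ of level greater than $k$,

$$M_j\leqslant\tau+(j+1)P\tau+mP^{-2}M_{j-1}. \tag{19}$$

If all levels of the stage exceed $k$, then $M_0\leqslant\tau$. If instead $c_j$ has level $k+6$ and $j\geqslant6$, six applications of (19) give $M_j\leqslant(j+1)P\tau+2\tau$. For $i>j$, the square root in $L_{P^2,i+1}(c_i,v_i)$ is then at most

$$(j+1)\delta+4P\tau<(i+1)\delta.$$

In all other deleted links the square root is $O^*(P\tau)<\delta$.

All deleted terms therefore vanish near $(z,v,\delta)$. By continuity, the minimizer for a nearby $z$ is a stationary point, and hence a minimizer, of the truncated convex function. Q.E.D.

Consider the following game with at most $(m+2)S$ rounds. In round $t$, a player who knows the data of levels at most $6(t-1)$ chooses a point $z_t$, possibly at random. For each matrix $O_j$ of level greater than $6t$, the player receives the products with $O_j$ and $O_j^T$ that occur in $Kz_t$; there are at most four. Then all data of levels at most $6t$ are disclosed. This information determines $Kz_t$ and $h_{6t}$.

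**Lemma 4.** *For every strategy, with probability at least $3/4$, we have $|l(z_t)|\leqslant P^{-11}\|z_t\|$ for all $t$ and all basic functionals $l$ of level greater than $6(t-1)$.*

**Proof.** We show that for these $l$ and $t$

$$\mathbb E\,\frac{l(z_t)^2}{\|z_t\|^2}=O^*(d^{-1/2}), \tag{20}$$

with the convention $0/0=0$. The lemma then follows from Markov's inequality and a union bound, once $d$ is large.

Let $l=c_j$. If the signs are undisclosed, the conditional expectation in (20) equals $\|c_j\|^2/(2md)$. Otherwise, up to the signs, $c_j$ is a uniformly permuted zero-sum vector on a known set of at least $md$ coordinates. The conditional expectation is then at most $\|c_j\|^2/(md-1)$.

Now consider the matrices. At any moment, the action of an undisclosed $O_0$, or of a block of an undisclosed $O_j$, is known on a subspace of dimension at most $\bar N=4(m+2)S$. By rotation invariance, applied after each product, these matrices remain conditionally independent, and each is a uniformly distributed isometry from the complement of that subspace onto the complement of its image. The undisclosed matrices $E$ remain uniform and independent of them.

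The vector $u_0$ is uniform on the unit sphere of $\mathbb R^{d^2}$, so the fourth moment of the norm of each of its blocks is at most $3/d^2$. The blocks of $u_j$ have the same norms. Hence the largest squared block norm has expectation at most $\sqrt{3/d}$. Averaging over an undisclosed $E$, we obtain for any currently known unit vector $\xi$

$$\mathbb E\langle Eu_j,\xi\rangle^2\leqslant\sqrt{3/d}. \tag{21}$$

This proves (20) for $b_j$.

For a matrix $O_j$, let $x_j=O_j^Tu_j$, which depends only on data of lower levels. Let $\pi_j$ be the expected squared norm of the projection of $x_j$ onto the subspace on which $O_j$ is determined by all the products supplied for it.

Suppose that $O_j$ is still undisclosed. Let $\Pi$ project onto a currently known direct sum of subspaces, one of dimension at most $\bar N$ in each block. Split $x_j$ along the subspace on which $O_j$ is known and its complement. Conditioning on $x_j$ and on the player's information gives

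$$\mathbb E\|\Pi u_j\|^2\leqslant\pi_j+\frac{\bar N}{d-\bar N}. \tag{22}$$

Every product for a matrix is supplied before the preceding level is disclosed. Therefore (21) gives $\pi_0\leqslant\bar N\sqrt{3/d}$, with $\pi_0=0$ in the first stage, and (22) gives $\pi_{j+1}\leqslant\pi_j+\bar N/(d-\bar N)$. Thus all $\pi_j$ are $O^*(d^{-1/2})$. Applying (22) to the lines spanned by the blocks of the vector $p_j$ of $z_t$ proves (20) for $a_j$. Q.E.D.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume that:*

1. *$\kappa\geqslant C$, $W\geqslant1$ and $0<\varepsilon\leqslant10^{-3}$;*
2. *the dimensions of $x$ and $y$ are at least $(\kappa/\varepsilon)^C$;*
3. *a method, possibly randomized, outputs $\hat z$ after at most $N$ queries at arbitrary points, where*

$$N\leqslant C^{-1}\kappa\sqrt{\min(W,\kappa)}\,\ln(1/\varepsilon).$$

*Then there is a problem in $\mathcal B(\kappa,W)$ on which $\|\hat z-z_*\|>\varepsilon\|z_*\|$ with probability at least $3/4$.*

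**Proof.** Take $m=\lfloor\sqrt\kappa/C_1\rfloor$ with a large absolute constant $C_1$, and $w=\min(m,\sqrt W)$. By Lemma 2, the function (15) divided by an absolute constant belongs to $\mathcal B(\kappa,W)$. Its dimension is polynomial in $\kappa/\varepsilon$. Any additional coordinates are given known terms $\pm t^2/2$.

Put

$$s_0=\Big\lfloor\frac{mw}2\ln\frac1{20\varepsilon}\Big\rfloor.$$

Then $q^{s_0}\geqslant20\varepsilon$, and condition 3 ensures that $12N\leqslant(m+2)s_0$.

Simulate the method in the game. For each query $(x,y)$, play $x$ and $y$ in two consecutive rounds, and compute the answer with $h_{6t}$ in place of $h$ in round $t$. In round $2N+1$, play the component $\hat x$ of the output. On the event in Lemma 4, Lemma 3 shows by induction that all simulated values and gradients are the true ones.

Suppose that this event occurs and $\|\hat z-z_*\|\leqslant\varepsilon\|z_*\|$. Since $\|z^\circ\|\geqslant1$, part 3 of Lemma 2 gives

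$$\|\hat x-z^\circ\|\leqslant3\varepsilon\|z^\circ\|. \tag{23}$$

In particular, $\|\hat x\|=O^*(1)$.

Let $\Pi$ project onto the span of the basic functionals of the stages $s>s_0$. Their levels exceed $12N$, so $\|\Pi\hat x\|=O^*(P^{-11})\leqslant\varepsilon$. On the other hand, $q^S\leqslant\varepsilon$ implies

$$\|\Pi z^\circ\|^2=\frac{q^{2s_0}-q^{2S}}{1-q^{2S}}\,\|z^\circ\|^2\geqslant(10\varepsilon)^2\|z^\circ\|^2,$$

which contradicts (23).

The method therefore fails with probability at least $3/4$ over its own randomness and the random data. Hence it fails with at least this probability for some fixed realization of the data. Q.E.D.
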